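# How Low Can the Mining Reward Fall? Sharp Logarithmic Bounds for a Mining Game with Shutdown Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mining game of Toda, Kuze, and Ushio, $n$ identical miners can keep mining until the reward falls to $1/n$ of the cost of creating a block alone. We ask how much of this hysteresis survives when miners cannot stop exactly together. The reward falls steadily, and each miner chooses in advance a level at which to shut down for good, subject to a small independent error. We show that, as the errors vanish, the lowest reward at which mining can continue, over all hash rates and error distributions, is
$$\frac{1}{e\ln n-\frac{3e}{2}\ln\ln n+O(1)}$$
times the lowest solo cost. The lower bound holds for every mixed equilibrium. It is matched in every equilibrium by geometric hash rates with strongly unequal error widths. When hash rates may differ by a factor of at most $n^\beta$, we determine the leading constant for every $\beta>0$.

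## I. Introduction

A proof-of-work blockchain such as Bitcoin [1] operates only while miners are willing to search for blocks. The search consumes energy, and the protocol pays for it with a reward. Since rewards are usually scheduled to fall, a designer needs to know how far they can fall before mining stops.

Toda et al. [2] modeled participation in mining as a noncooperative game and found a hysteresis phenomenon. With $n$ identical miners and the solo cost of a block as the unit, full participation and no participation are both Nash equilibria for rewards between $1/n$ and $1$. They therefore recommended starting with a large reward and lowering it later. In [3], they found the same phenomenon under replicator dynamics and left miners of unequal power for future work. Chaidos et al. [4] characterized the equilibria of related participation games. These analyses do not involve errors in the miners' stopping decisions.

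Small errors are known to select among equilibria in global games [5], [6], and the selection can depend on their distribution [7]. Ostrovsky and Schwarz [8] showed that small errors in switching times can destroy coordination, and we borrow their modeling idea. Corsetti et al. [9] studied one large player among small ones, including limits of very unequal precision. Sákovics and Steiner [10] studied heterogeneous infinitesimal players. Morris et al. [11] characterized the possible selections in binary-action supermodular games by *sequential obedience*, a condition on random orderings of the players. The mining game is not supermodular, and these results do not give the best threshold that $n$ players of freely chosen sizes can reach.

In this paper, we determine that threshold for the utility of [2], with irreversible shutdown and small independent errors. Identical miners stop near $\pi^2/(6\ln n)$, as the standard selection rule predicts. Our main result is that no population goes below $1/(e\ln n-\frac{3e}{2}\ln\ln n+O(1))$, and that suitable hash rates and errors reach this level. We also find the exact asymptotic trade-off between the lowest reward and the inequality among miners.

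Section II formulates the game. Sections III, IV, and V treat identical miners, arbitrary miners, and miners with a bounded ratio of hash rates, respectively. Section VI gives numerical values.

## II. Game Formulation

### A. Shutdown decisions as a game

There are $n\ge2$ miners, and we write $L=\ln n$. Miner $k$ has hash rate $w_k>0$ and running cost $c_k>0$. For difficulty $D$, the expected cost of creating a block alone is $d_k=Dc_k/w_k$. We choose the unit of money so that $\min_k d_k=1$, and we call $(w_k,d_k)_{k\le n}$ a *population*.

In [2], an inactive miner has utility $0$. An active miner holding the share $x_k$ of the active hash rate has utility
$$U_k=x_k(R-d_kx_k),\tag{1}$$
where $R$ is the reward. We take (1) as given. It counts a miner's running cost only in the rounds that the miner wins. Counting all rounds would give $x_k(R-d_k)$, which has no hysteresis.

Let the reward fall at unit speed from a level $\bar R>\max_k d_k+2\sigma$. The miners simultaneously choose targets $\kappa_k\in[-\sigma,\bar R-\sigma]$, possibly at random. Miner $k$ stops for good when the reward reaches
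$$T_k=\kappa_k+\xi_k .$$
The errors $\xi_k$ are independent of each other and of the targets, have densities, and satisfy $|\xi_k|\le\sigma$. They need not be identically distributed. Put
$$x_k(R)=\frac{w_k}{w_k+\sum_{j\ne k}w_j\mathbf 1\{T_j\le R\}},\qquad G_k(R)=\mathbb E\big[x_k(R)\,(R-d_kx_k(R))\big].\tag{2}$$
The payoff of miner $k$ is the accumulated utility
$$\mathbb E\int_{T_k}^{\bar R}G_k(R)\,dR ,\tag{3}$$
where (1) is also used for negative $R$. A game with compact intervals as strategy sets and continuous payoffs has a mixed Nash equilibrium [12]. Below, "equilibrium" means mixed Nash equilibrium.

Without errors, every common target in $[1/n,1]$ is an equilibrium for identical miners. This is the hysteresis interval of [2].

With errors, one may also regard $R-\xi_k$ as miner $k$'s private estimate of the reward. The cutoff equilibria of the resulting global game with a flat prior are equilibria of our game, so our lower bounds cover them too.

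### B. Derivation of the equilibrium condition

The utility (1) is not monotone in the other miners' participation. The following likelihood-ratio argument supplies the monotonicity that we need.

**Lemma 1.** *Let $Y=\sum_jw_jB_j$, where the $B_j$ are independent Bernoulli variables with means $p_j$. For $0<w\le W$, the ratio*
$$\mathbb E[(W+Y)^{-1}]\,\big/\,\mathbb E[(w+Y)^{-2}]$$
*is nondecreasing in each $p_j$.*

*Proof.* Let $\Lambda(t)=\mathbb Ee^{-tY}=\prod_j(1-p_j+p_je^{-w_jt})$. The ratio equals
$$\int_0^\infty e^{-Wt}\Lambda(t)\,dt\Big/\int_0^\infty te^{-wt}\Lambda(t)\,dt .$$
This is the mean of the decreasing function $e^{-(W-w)t}/t$ under the probability density proportional to $te^{-wt}\Lambda(t)$. Raising $p_j$ multiplies $\Lambda$ by a bounded nonincreasing function of $t$. Two nonincreasing functions have nonnegative covariance, so the mean does not decrease. ∎

Let $X_k=x_k(T_k)$ be the share of miner $k$ at the moment of stopping.

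**Lemma 2.** *In every equilibrium, $G_k$ has a unique zero $R_k$, we have $|T_k-R_k|\le2\sigma$ almost surely, and*
$$\mathbb E\big[X_k(T_k-d_kX_k)\big]=0.\tag{4}$$
*If $\xi_k$ is uniform on $[-\sigma_k,\sigma_k]$, then miner $k$ uses a pure strategy.*

*Proof.* Write
$$G_k(R)=\mathbb E[x_k(R)]\,(R-d_k\tau_k(R)),\qquad \tau_k(R)=\frac{\mathbb E[x_k(R)^2]}{\mathbb E[x_k(R)]}\in(0,1].$$
These functions are continuous because the $T_j$ have no atoms. By Lemma 1 with $W=w=w_k$ and $p_j=\mathbb P(T_j\le R)$, the function $\tau_k$ is nonincreasing. Hence $G_k$ is negative below a point $R_k\in(0,d_k]$ and positive above it.

The derivative of (3) with respect to the target is $-V_k$, where $V_k(\kappa)=\mathbb EG_k(\kappa+\xi_k)$. Since $V_k(-\sigma)<0<V_k(\bar R-\sigma)$, every best response is interior and satisfies $V_k(\kappa)=0$. This forces $|\kappa-R_k|\le\sigma$. Averaging $V_k(\kappa_k)=0$ over the strategy gives (4).

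For uniform errors, every zero of $V_k$ lies in $(R_k-\sigma_k,R_k+\sigma_k)$. On this interval,
$$2\sigma_kV_k'(\kappa)=G_k(\kappa+\sigma_k)-G_k(\kappa-\sigma_k)>0,$$
so the best response is unique. ∎

Condition (4) is the counterpart in this game of sequential obedience [11].

### C. Attainable and guaranteed rewards

Fix a population and a reward $r$.

- The reward is *attainable* if, for arbitrarily small $\sigma$, there are errors for which **some** equilibrium has $\mathbb P(\min_kT_k\le r)>0$.
- The reward is *guaranteed* if, for arbitrarily small $\sigma$, there are errors for which **every** equilibrium has $\max_kT_k\le r$ almost surely.

A guaranteed reward is attainable. We prove lower bounds for attainable rewards and upper bounds for guaranteed rewards, so the asymptotic formulas hold for both notions.

## III. The Identical-Miners Case

We begin with a benchmark. Its threshold is the one given by the uniform-rank, or Laplacian, rule of symmetric global games [6].

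**Proposition 1.** *Suppose that all $w_k$ are equal and all $d_k=1$. In every equilibrium, $|T_k-r_n^{\mathrm{id}}|\le8\sigma$ almost surely for all $k$, where*
$$r_n^{\mathrm{id}}=\frac{\sum_{i\le n}i^{-2}}{\sum_{i\le n}i^{-1}}\sim\frac{\pi^2}{6\ln n}.\tag{5}$$

*Proof.* Suppose that $R_k>R_j+4\sigma$. By Lemma 2, $\mathbb P(T_j\le R)\ge\mathbb P(T_k\le R)$ for all $R$. Lemma 1 then gives $\tau_k\le\tau_j$, and hence $R_k\le R_j$, a contradiction. Thus all $T_k$ lie in one fixed interval of length $8\sigma$.

The shares $X_1,\dots,X_n$ are almost surely a permutation of $1,1/2,\dots,1/n$. Summing (4) gives $\mathbb E\sum_kX_kT_k=\sum_i i^{-2}$. So $r_n^{\mathrm{id}}$ is a weighted average of the $T_k$ and lies in the same interval. ∎

The logarithm has a simple source. Some miner stops last and bears the whole cost of a block. The surplus that compensates for this risk is a harmonic sum.

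## IV. The General Case

Unequal miners can spread the risk of being last over many size classes. We now determine how much this helps.

### A. A lower bound for every population

**Proposition 2.** *Take any population, any errors as in Section II, and $0<r<1$. Suppose that some equilibrium has $\mathbb P(\min_kT_k\le r-8\sigma)>0$. Then*
$$\frac r{1-r}\ge n^{-\alpha}\,\frac{\sin\pi\alpha}{\pi}\qquad\text{for all }\alpha\in(0,1).\tag{6}$$
*Moreover, if $n$ exceeds an absolute constant, then*
$$\frac1r\le e\Big(\ln n-\frac32\ln\ln n+4\Big).\tag{7}$$

*Proof.* Call the miner with the smallest $T_k$ *last*. Let $Z$ be the logarithm of the last miner's hash rate, and put
$$F(u)=\mathbb P(Z\le u),\qquad N(u)=e^{-u}\sum_{k:\,w_k\le e^u}w_k,\qquad \bar r=\frac r{1-r}.$$
Note that $0\le N\le n$ and $\int_{\mathbb R}N=n$.

*Step 1: an inequality for the last miner.* By Lemma 2, each $T_k$ is confined to an interval of length $4\sigma$. Hence some miner has $T_i\le r-4\sigma$ almost surely. Consequently, every miner who is last with positive probability has $T_k\le r$ almost surely. The last miner has share $1$, so (4) gives, for such a miner,
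$$\mathbb P(k\text{ is last})\le\mathbb E[d_kX_k^2]=\mathbb E[X_kT_k]\le r\,\mathbb EX_k .$$
For the other miners, $\mathbb P(k\text{ is last})\le r\,\mathbb EX_k$ is trivial.

Sum over the miners with $w_k\le e^u$. The last miner contributes $\mathbf 1\{Z\le u\}$ to $\sum X_k$. List the others by increasing $T_k$, and let $S_i$ be $e^Z$ plus the hash rates of the first $i$ of them. The $i$-th has share at most $(S_i-S_{i-1})/S_i\le\ln(S_i/S_{i-1})$. The sum telescopes, and rearranging gives
$$F(u)\le\bar r\,\mathbb E\ln\big(1+N(u)e^{u-Z}\big).\tag{8}$$

*Step 2: convolution form.* For $\alpha\in(0,1)$ and $M>0$, define
$$\ell(u)=\frac{Me^u}{1+Me^u},\qquad K(u)=\bar re^{-\alpha u}\ell(u),\qquad f(u)=e^{-\alpha u}F(u).$$
The function $f$ is bounded, integrable, and nonzero. Put
$$\varphi(u)=\mathbb E\ln(1+Me^{u-Z})=(\ell*F)(u),\qquad g=K*f=\bar re^{-\alpha u}\varphi .$$
Euler's integral gives
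$$\theta:=\int_{\mathbb R}K=\bar rM^\alpha\frac{\pi}{\sin\pi\alpha}.\tag{9}$$
For $M=n$, inequality (8) implies $f\le K*f$. Integrating gives $\theta\ge1$, which is (6).

*Step 3: the second-order term.* We now use $\int N=n$. Take $\alpha=e\bar r$ and $M=e^{1/\alpha-2}$. We may assume $\alpha\le1/2$, since otherwise (7) is trivial for large $n$. The convex function $\ln(\pi\alpha/\sin\pi\alpha)$ is at most $\alpha$ at both ends of $[0,1/2]$, and hence throughout. So (9) gives $\theta\le e^{-\alpha}$.

By concavity, $\ln(1+ay)\le\ln(1+y)+ay/(1+y)$ for $a,y\ge0$. Taking $a=N(u)/M$ and $y=Me^{u-Z}$ in (8), we obtain
$$F\le\bar r\varphi+\bar r\varphi'N/M .$$
Since $\varphi$ is convex and nonnegative, $\varphi'(u)\le\alpha\varphi(u+1/\alpha)$. Therefore
$$f\le g+\frac{e\alpha\|g\|_\infty}{M}N,\qquad\text{and so}\qquad g\le K*g+\frac{e\alpha\|g\|_\infty}{M}\,K*N .$$
Iterate the last inequality, use $\theta<1$, and divide by $\|g\|_\infty>0$. This gives
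$$1\le\frac{e\alpha n}{M}\sum_{j\ge1}\|K^{*j}\|_\infty .$$

The identity
$$e^{-\alpha u}\ell(u)=\int_{-\infty}^ue^{-\alpha(u-v)}\,e^{-\alpha v}\ell'(v)\,dv$$
shows that $K/\theta$ is the convolution of the exponential density of rate $\alpha$ with another probability density. The $j$-fold convolution of that exponential density has maximum $\alpha(j-1)^{j-1}e^{1-j}/(j-1)!\le\alpha/\sqrt j$. Hence
$$\sum_{j\ge1}\|K^{*j}\|_\infty\le\alpha\sum_{j\ge1}\frac{e^{-\alpha j}}{\sqrt j}\le\sqrt{\pi\alpha}.$$
With $A=1/\alpha$, we conclude that
$$A+\tfrac32\ln A\le L+3+\tfrac12\ln\pi .\tag{10}$$
Since $3+\frac12\ln\pi<3.6$, this gives $A\le L-\frac32\ln L+3.6$ for large $n$. Finally, $1/r=eA+1$, and (7) follows. ∎

### B. Errors on separated scales

For the upper bounds, we give larger miners much wider errors. Each miner's equilibrium condition then yields an inequality involving only that miner and the larger ones.

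Let all $d_k=1$ and $w_1\le\dots\le w_n$. Write $W_k=\sum_{j\le k}w_j$ and $a_k=w_k/W_k$.

**Lemma 3.** *Let $0<r<1$ and $1\le m<n$, and suppose that $a_k<r$ for all $k>m$. Put $J=\{k:w_k\ge4w_m/r\}$. If some reward greater than $r$ is not guaranteed, then there are $p_{m+1},\dots,p_n\in[0,1]$ such that*
$$(1-p_k)(r-a_k)\,\mathbb E\Big[\frac{w_k}{W_k+Y_k}\Big]\le p_k\,\mathbb E\Big[\Big(\frac{w_k}{w_k+Y_k}\Big)^2\Big]\qquad(k>m),\tag{11}$$
$$\prod_{k\in J}(1-p_k)\ge\frac{rw_1}{4W_n}.\tag{12}$$
*Here $Y_k=\sum_{j>k}w_jB_j$, and the $B_j$ are independent Bernoulli variables with means $p_j$.*

*Proof.* Let $\xi_k$ be uniform on $[-\sigma_k,\sigma_k]$, where $\sigma_k=\varepsilon^{n+1-k}$ and $\varepsilon\le1/2$. By hypothesis, along a sequence $\varepsilon\to0$ there are equilibria with $\mathbb P(\max_kT_k>r+4\varepsilon)>0$. They are pure by Lemma 2. Put
$$z=\max\{r,\kappa_1,\dots,\kappa_m\},\qquad z_k=z+2\sum_{j\le k}\sigma_j\le z+4\sigma_k .$$

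We claim that $T_k\le z_k$ almost surely. This is clear for $k\le m$. Suppose that it first fails at some $k>m$. Then $T_k>z_{k-1}\ge T_j$ almost surely for all $j<k$. Hence $X_k\le a_k<r<T_k$, contradicting (4).

It follows that $z>r$, so $z=\kappa_i$ for some $i\le m$. Say that miner $k>m$ *stays* if $T_k<z$. These events are independent. Pass to a subsequence on which $i$ is fixed and their probabilities converge to numbers $p_k$. The event
$$\mathcal E=\{|T_k-z|>4\sigma_{k-1}\text{ for all }k>m\}$$
has probability at least $1-4n\varepsilon$.

To prove (11), we may assume $p_k<1$. For small $\varepsilon$, the support of $T_k$ then meets $[z,z_k]$, so $|T_k-z|\le4\sigma_k$ and $T_k>0$. On $\mathcal E$, a miner $j>k$ has $T_j<T_k$ exactly when $j$ stays. Let $Y$ be the total hash rate of those miners. There are two cases on $\mathcal E$.

- If $k$ does not stay, then $T_k>z_{k-1}>r$ and $X_k=w_k/(W_k+Y)\le a_k$. Hence $X_k(T_k-X_k)\ge(r-a_k)w_k/(W_k+Y)$.
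- If $k$ stays, then $X_k(T_k-X_k)\ge-X_k^2\ge-(w_k/(w_k+Y))^2$.

Outside $\mathcal E$, we have $X_k(T_k-X_k)\ge-1$. Letting $\varepsilon\to0$ in (4) gives (11).

To prove (12), consider miner $i$. We have $|T_i-z|\le\sigma_m$, so $T_i\ge3r/4$ for small $\varepsilon$. All members of $J$ exceed $m$. If $\mathcal E$ holds and some $k\in J$ stays, then $T_k<T_i$ and $w_1/W_n\le X_i\le r/4$. In that case
$$X_i(T_i-X_i)\ge\eta:=\frac{rw_1}{2W_n}.$$
In every case this quantity is at least $-1$. Writing $Q$ for the product in (12), we obtain $0\ge(1-Q)\eta-Q$ from (4). Thus $Q\ge\eta/(1+\eta)\ge\eta/2$. ∎

### C. A matching population

**Proposition 3.** *Let $n$ be sufficiently large, and take $d_k=1$ and $w_k=e^{\gamma k}$ with $\gamma=100L^{3/2}/n$. Then the reward*
$$\frac1{e\left(\ln n-\frac32\ln\ln n-9\right)}$$
*is guaranteed.*

*Proof.* Put
$$m=\lfloor\gamma^{-1}\ln(1/\gamma)\rfloor,\qquad\lambda=\gamma m-2,\qquad\delta=\frac1\lambda,\qquad r=\frac1{e(\lambda-2)}\ge\frac{1+2\delta}{e\lambda}.$$
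Then $\lambda-2=L-\frac32\ln L-\ln100-4+o(1)$, so the stated reward exceeds $r$. For $k>m$, we have $a_k=(1-e^{-\gamma})/(1-e^{-\gamma k})=O(\gamma)$, which is less than $r$.

Suppose that the stated reward is not guaranteed. Take the $p_k$ from Lemma 3, and define $h_k\in[0,\infty]$ by $1-p_k=e^{-\gamma h_k}$.

*Step 1: a recursion.* Let $0\le\nu\le1$ and $m<k\le n-m$. We claim that
$$h_j\ge\nu\ \text{ for all }k<j\le k+m\quad\Longrightarrow\quad h_k\ge\min\Big\{3,\ \frac{1+\delta}{\lambda}e^{\lambda\nu-1}\Big\}.\tag{13}$$
Assume $h_k<3$. By Lemma 1, inequality (11) remains true if $Y_k$ is replaced by the sum $Y$ in which $B_{k+1},\dots,B_{k+m}$ have mean $1-e^{-\gamma\nu}$ and the later $B_j$ vanish.

Since $e^{\gamma m}\le1/\gamma$, we have $\mathbb EY\le\nu w_k/(1-e^{-\gamma})$. Also $W_k\le w_k/(1-e^{-\gamma})$. Jensen's inequality gives
$$\mathbb E\Big[\frac{w_k}{W_k+Y}\Big]\ge\frac{1-e^{-\gamma}}{1+\nu}.$$
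Let $I$ be the largest $i\in\{1,\dots,m\}$ with $B_{k+i}=1$, or $0$ if there is none. Then $\mathbb P(\gamma I\le y)\le e^{-\nu(\gamma m-y)}$ for $y\ge0$, and so
$$\mathbb E\Big[\Big(\frac{w_k}{w_k+Y}\Big)^2\Big]\le\mathbb Ee^{-2\gamma I}=\int_0^\infty2e^{-2y}\,\mathbb P(\gamma I\le y)\,dy\le\frac{e^{-\nu\gamma m}}{1-\nu/2}.$$
Since $(1-\nu/2)/(1+\nu)\ge e^{-2\nu}$ on $[0,1]$, inequality (11) yields
$$e^{\gamma h_k}-1\ge(r-a_k)(1-e^{-\gamma})\,e^{\lambda\nu}.$$
As $h_k<3$, it follows that $h_k\ge(1-O(\gamma L))\,re^{\lambda\nu}$. Because $\gamma L=o(\delta)$, this proves (13).

*Step 2: iteration.* Define $u_0=0$ and $u_{i+1}=(1+\delta)e^{u_i-1}$. Apply (13) with $\nu=\min\{1,u_i/\lambda\}$, and note that $e^{\lambda-1}/\lambda\ge3$. By induction on $i$,
$$h_k\ge\min\{3,u_i/\lambda\}\qquad\text{for }m<k\le n-im .$$
Taylor's theorem gives $e^{u-1}-u\ge(u-1)^2/(2e)$ for $u\ge0$. Hence
$$u_{i+1}-u_i\ge\frac{\delta+(u_i-1)^2}{6}.$$
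At most $1+12\sqrt\lambda$ terms therefore satisfy $|u_i-1|\le\sqrt\delta$. For each $j\ge0$ and each sign, at most $1+6\cdot2^{-j}\sqrt\lambda$ terms satisfy $2^j\sqrt\delta<\pm(u_i-1)\le2^{j+1}\sqrt\delta$. So the sequence reaches $3\lambda$ within $36\sqrt\lambda+O(\ln\lambda)\le40\sqrt L$ steps. Thus $h_k\ge3$ whenever $m<k\le n-40m\sqrt L$.

*Step 3: contradiction.* We have $\gamma n=100L^{3/2}$ and $\gamma m\le L$. The set $J$ contains every $k\ge m+\gamma^{-1}\ln(4/r)$. Therefore
$$-\ln\prod_{k\in J}(1-p_k)\ge180L^{3/2}-O(L).$$
By (12), the left side is at most $\gamma n+\ln(4n/r)=100L^{3/2}+O(L)$. This is impossible for large $n$. ∎

Let $\rho_n$ be the infimum of the attainable rewards, or of the guaranteed rewards, over all populations of $n$ miners. For either definition, Propositions 2 and 3 give
$$\boxed{\ \frac1{\rho_n}=e\ln n-\frac{3e}{2}\ln\ln n+O(1).\ }$$

Unequal miners can thus lower the threshold (5) by the asymptotic factor $e\pi^2/6\approx4.47$, and by no more. The improvement needs no dominant miner. In Proposition 3, every miner holds $O((\ln n)^{3/2}/n)$ of the total hash rate.

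## V. The Bounded-Ratio Case

In Proposition 3, the ratio of the largest hash rate to the smallest grows faster than any power of $n$. We now restrict this ratio to $n^\beta$ for a fixed $\beta>0$.

For $c>0$, let $y_c$ solve $y_c'(t)=-c\,y_c(t-1)$ for $t>0$, with $y_c=1$ on $(-\infty,0]$. Explicitly,
$$y_c(t)=1+\sum_{j\ge1}\frac{(-c)^j\,(t-j+1)_+^{\,j}}{j!}.\tag{14}$$
Let $c(\beta)$ be the smallest positive root of the polynomial $c\mapsto y_c(\beta+1)$. Its existence is shown below.

**Proposition 4.** *Fix $\beta>0$, and consider populations with $\max_kw_k/\min_kw_k\le n^\beta$.*

1. *If $0<c<c(\beta)$ and $n$ is sufficiently large, then $c/\ln n$ is not attainable for any such population.*
2. *If $c>c(\beta)$ and $n$ is sufficiently large, then $c/\ln n$ is guaranteed for some such population with all $d_k=1$.*

*Proof.* *Step 1: the delay equation.* Let $y$ be right-continuous and locally of bounded variation, with $y=1$ on $(-\infty,0)$. Define the measure $\mu=dy+c\,y(t-1)\,dt$ on $[0,\infty)$. The variation-of-constants formula is
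$$y(t)=y_c(t)+\int_{[0,t]}y_c(t-u-1)\,\mu(du).\tag{15}$$
Indeed, both sides satisfy the same delay equation with forcing $\mu$, and this determines them on successive unit intervals.

Since $y_1(1)=0$, there is a least $c>0$ for which $y_c$ vanishes somewhere in $[0,\beta+1]$. At its first zero, $y_c$ has negative derivative. By minimality, that zero must therefore be $\beta+1$, and this least value is $c(\beta)$. In particular, $y_c>0$ on $[0,\beta+1]$ when $c<c(\beta)$.

When $c>c(\beta)$, the first zero $t_c$ of $y_c$ satisfies $t_c<\beta+1$. Otherwise (15), applied to $y=y_c$ with parameter $c(\beta)$, would give $y_c(\beta+1)<0$, although $y_c>0$ on $[0,\beta+1)$.

*Step 2: proof of 1).* Suppose that $c/L$ is attainable for infinitely many $n$. Scale the hash rates so that $\min_kw_k=1$, and apply (8) with $r=c/L+L^{-2}$ and $8\sigma\le L^{-2}$. Along a subsequence, $Z/L$ converges in law to some $\zeta\in[0,\beta]$. Using $N\le n$ and $\ln(1+e^v)=v_++O(1)$, we obtain
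$$\mathbb P(\zeta\le u)\le\Gamma(u):=c\,\mathbb E(u+1-\zeta)_+ .$$
This holds at continuity points, and hence everywhere.

The Lipschitz function $y(t)=\min\{1,\Gamma(\beta-t)\}$ equals $1$ for $t\le0$ and vanishes at $\beta+1$. Almost everywhere,
$$-y'(t)\le c\,\mathbb P(\zeta\le\beta-t+1)\le c\,y(t-1).$$
Thus $\mu\ge0$, and (15) gives $y(\beta+1)\ge y_c(\beta+1)>0$, a contradiction.

*Step 3: the population for 2).* Since $c>c(\beta)$ is arbitrary, it suffices to show that every reward above $r=c/L$ is guaranteed. Choose $0<q<\min\{\beta,1\}$ with $t_c<t^*:=\beta+1-2q$, and put
$$w_k=k^qe^{\gamma k},\qquad\gamma=(\beta-q)L/n,\qquad m=\lceil L^2\rceil .$$
Then $w_1\ge1$ and $w_n=n^\beta$.

At least $\min\{k/2,1/\gamma\}$ indices $j\le k$ have $w_j\ge w_k/(2e)$. Hence $1/k\le a_k=O(1/k+\gamma)$. In particular, $a_k=O(L^{-2})$ for $k>m$, and $\ln W_k=\ln w_k+\ln k+O(\ln L)$ for all $k$.

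Put $v_k=L^{-1}\ln W_k$. Treating $k\le n/L$ and $k>n/L$ separately gives, uniformly in $k$,
$$L^{-1}\ln w_k=\omega(v_k)+o(1),\qquad\omega(v)=\max\Big\{\frac{qv}{1+q},\,v-1\Big\}.\tag{16}$$
The slope of $\omega$ exceeds $q/2$, and $\omega(v+1)=v$ for $v\ge q$.

Suppose that the claim fails for infinitely many $n$, and take the $p_k$ from Lemma 3. Put $t_k=\beta+1-v_k$. These numbers decrease in $k$, and $0\le t_n=o(1)$. By (16), every miner with $t_k\le t^*$ has hash rate at least a fixed positive power of $n$, and so belongs to $J$. By (12), their $p_k$ sum to $O(L)$.

For $t<t^*$, define
$$Q_n(t)=\prod_{k:\,t_k\le t}(1-p_k).$$
Along a subsequence, $Q_n$ converges to a nonincreasing right-continuous function $y$ at the continuity points of $y$. We have $y=1$ on $(-\infty,0)$.

*Step 4: the limit of (11).* Fix $0<s<t<t^*$ and $0<\delta<1$ such that $y$ is continuous at $s$, $t$, $s-\delta$, and $t-1+\delta$. Put $\delta'=q\delta/3$ and $\mathcal I=\{k:s<t_k\le t\}$. For $k\in\mathcal I$ and large $n$, (16) gives
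$$t_j\le s-\delta\ \Longrightarrow\ w_j\ge n^{\delta'}w_k,\qquad t_j>t-1+\delta\ \Longrightarrow\ w_j\le n^{-\delta'}W_k .$$
We sum (11) over $k\in\mathcal I$.

For the left side, the miners with $t_j\le t-1+\delta$ all have $B_j=0$ with probability $Q_n(t-1+\delta)$. The remaining part of $Y_k$ has mean $O(Ln^{-\delta'})W_k$. Thus, uniformly in $k\in\mathcal I$,
$$\mathbb E\Big[\frac{w_k}{W_k+Y_k}\Big]\ge a_k\big(Q_n(t-1+\delta)-o(1)\big).$$
Since $t_{k-1}-t_k=(1+o(1))a_k/L$, we have $\sum_{\mathcal I}a_k=(t-s+o(1))L$. Also $\sum_{\mathcal I}p_ka_k=O(1/L)$. The left sides therefore sum to at least $c(t-s)\,y(t-1+\delta)-o(1)$.

The right sides sum to
$$\mathbb E\sum_{k\in\mathcal I}B_k\Big(\frac{w_k}{w_k+Y_k}\Big)^2 .$$
The event that $B_j=1$ for some $t_j\le s-\delta$ contributes $O(Ln^{-2\delta'})$. Its complement has probability $Q_n(s-\delta)$ and is independent of $(B_k)_{k\in\mathcal I}$. The $i$-th largest $k\in\mathcal I$ with $B_k=1$ contributes at most $i^{-2}$, so the inner sum is at most $\min\{2,\sum_{\mathcal I}B_k\}$. Finally, $\sum_{\mathcal I}p_k\le\ln(Q_n(s)/Q_n(t))$.

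Let $n\to\infty$ and then $\delta\to0$. For all continuity points $0<s<t<t^*$, we obtain
$$c(t-s)\,y(t-1)\le y(s)\min\Big\{2,\ \ln\frac{y(s)}{y(t)}\Big\},\tag{17}$$
where the minimum is read as $2$ if $y(t)=0$.

*Step 5: contradiction.* First, $y>0$ on $[0,t^*)$. Otherwise, let $t_0$ be the infimum of its zeros and choose $t_0<s<t<\min\{t_0+1,t^*\}$. The left side of (17) is then positive, while the right side is zero.

Now let $t\downarrow s$ in (17). This gives $y'(s)\le-c\,y(s-1)$ almost everywhere. The singular part of $dy$ is nonpositive, so $\mu\le0$ on $[0,t^*)$. By (15), $y(t_c)\le y_c(t_c)=0$, which contradicts positivity. ∎

The first zero of $y_{c(\beta)}$ is $\beta+1$, so Step 1 shows that $c(\beta)$ is strictly decreasing. Propositions 2 and 4 give $c(\beta)\ge1/e$. For $c>1/e$, every solution of $y'(t)=-c\,y(t-1)$ has zeros, by a classical oscillation theorem [13]. Hence $c(\beta)\downarrow1/e$ as $\beta\to\infty$.

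It follows that no fixed polynomial bound on the ratio of hash rates allows the optimal constant $1/e$.

## VI. Numerical Analysis

We evaluate the formulas above. Table I compares the error-free threshold with (5) and with the bound (6), as $\sigma\to0$. The best choice in (6) is $\alpha=\pi^{-1}\arctan(\pi/L)$, and the resulting bounds are rounded down.

**Table I.** Lowest reward at which mining continues.

| $n$ | Identical miners, no errors | Identical miners, small errors | Any population, small errors |
|---|---|---|---|
| $10^2$ | $10^{-2}$ | $0.315$ | $\ge0.069$ |
| $10^4$ | $10^{-4}$ | $0.168$ | $\ge0.037$ |
| $10^6$ | $10^{-6}$ | $0.114$ | $\ge0.025$ |

With a million miners, arbitrarily small errors raise the lowest reward from one millionth of the solo cost to at least $2.5\%$ of it, whatever the hash rates.

Table II gives the constants of Proposition 4. For $0<\beta\le1$, formula (14) yields
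$$c(\beta)=\frac{2}{1+\beta+\sqrt{1+2\beta-\beta^2}}.$$

**Table II.** Best leading constant when hash rates differ by a factor of at most $n^\beta$.

| $\beta$ | $\to0$ | $1/2$ | $1$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $c(\beta)$ | $1$ | $0.708$ | $2-\sqrt2$ | $0.482$ | $0.439$ | $1/e$ |

Identical miners have the constant $\pi^2/6\approx1.645$. Allowing any fixed positive exponent $\beta$ already brings the best constant below $1$.

## VII. Conclusion

We studied the mining game of [2] with a falling reward, irreversible shutdown levels chosen in advance, and small independent errors. Over all populations and error distributions, the lowest reward that keeps mining alive is $1/(e\ln n-\frac{3e}{2}\ln\ln n+O(1))$. When hash rates differ by a factor of at most $n^\beta$, it is $(c(\beta)+o(1))/\ln n$. In this model, a designer can still lower the reward after attracting miners, but halving it requires roughly squaring their number.

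Our matching constructions use strongly unequal error widths. The best constant for identically distributed errors remains open, although Propositions 1 and 2 place it between $1/e$ and $\pi^2/6$. We also leave open the case in which miners can observe one another or restart.
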